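# EXACT MINIMIZATION OF UNCAPACITATED MULTI-COMMODITY CONCAVE COSTS, WITH A MATCHING BOUND ON COST EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow requirements between pairs of nodes are to be met at least cost in an undirected, uncapacitated network with $N$ nodes and $M$ arcs. Each arc has its own concave nondecreasing cost. Sen proved that a branch and bound procedure comes within any $\epsilon>0$ of the optimum after finitely many steps. Here the exact optimum is found, in polynomial memory, by solving at most $(2N^2/M)^{2M}$ linear programs, whatever the costs and requirements. For sparse networks this is $2^{O(N\log N)}$, whereas earlier methods yield $2^{O(N^2)}$ as a data-independent bound. In the worst case, every exact procedure that learns the costs by evaluating them needs $2^{\Omega(M\log M)}$ evaluations. In that model the dependence on $M$ is therefore optimal up to a constant in the exponent, with no complexity hypothesis. A second procedure attains relative error $\epsilon$ by solving $O(1/\epsilon)^M$ shortest chain problems.

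## CHAPTER 1

### 1.1 Introduction

This paper concerns the amount of work needed to find the cheapest layout of a communication network under economies of scale. Suppose that $y$ channels cost $\sqrt y$ per mile, and that two towns 2 miles apart each need one channel to a city 10 miles from both. Direct lines cost 20. Sending one channel by way of the other town costs $2+10\sqrt2$, about 16.1. The best route for one pair thus depends on the routes of the others.

Sen [S-1, Convergence Theorem 4.1] proved that, for concave nondecreasing costs and any $\epsilon>0$, his global search stops within $\epsilon$ of the optimum. The theorem does not bound the number of steps and does not cover $\epsilon=0$. He also names two limitations: the search depends on good upper bounds for the arc flows, and its list of subproblems can exhaust the memory. Chapter 3 removes these four restrictions.

### 1.2 Formulation

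The network is connected and undirected, without loops or parallel arcs. There are $k$ distinct node pairs $s_it_i$ with requirements $r_i>0$. The cost $f_m$ of arc $m$ is concave and nondecreasing on $[0,\infty)$, with $f_m(0)=0$. A jump at 0 is allowed. We minimize
$$Z(Y)=\sum_m f_m(y_m),$$
where $y_m$ is the total flow in arc $m$.

A *routing* sends each requirement along one loopless chain. Every feasible $Y$ dominates a convex combination of routings, so some routing attains the minimum $Z^{opt}$ (compare [S-1, Lemmas 1.1 and 1.2]).

Some arcs may be given as linear, $f_m(y)=b_my$. The others form a set $E_1$ of $\nu\ge1$ arcs, whose costs are available by evaluation only. One may always take $\nu=M$.

The $r_i$ and $b_m$ are rational, and "polynomial" refers to $N$ and their encoding length. An evaluation, or an arithmetic operation or comparison on cost values, counts as one step. A cost value occupies one memory cell.

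### 1.3 Summary of Results

(i) An optimal routing can be found in polynomial memory by solving at most $\min\{(k+1)^\nu,(2N^2/\nu)^{2\nu}\}$ linear programs (Theorem 3.1).

(ii) For $0<\epsilon\le1$, a routing of cost at most $(1+\epsilon)Z^{opt}$ can be found in $(22/\epsilon)^\nu$ steps, times a polynomial in the input and $1/\epsilon$ (Theorem 4.1).

(iii) Every exact procedure, even a randomized one, needs $2^{\Omega(M\log M)}$ evaluations in the worst case. For $3\le\nu\le N/3$ it needs $N^{\Omega(\nu)}$ (Theorem 5.1). Both bounds match (i) up to a constant in the exponent.

The lower bounds in (iii) concern costs given by evaluation. For explicitly listed costs we prove a reduction from satisfiability (Appendix B).

## CHAPTER 2

We first review the available results and the ideas borrowed from them.

Sen's search is adapted from Walkup and from Falk and Soland [F-1]. Shectman and Sahinidis [S-2] later gave a rectangular branch and bound method for separable concave programs which terminates finitely at the exact optimum. The contribution of (i) is thus the bound on work and memory.

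Zangwill [Z-1] and Erickson, Monma and Veinott [E-1] give dynamic programs for a single source or commodity. Tuy, Ghannadan, Migdalas and Värbrand [T-1] obtain polynomial time for single-commodity flow with fixed numbers of sources and nonlinear arcs. For the multi-commodity problem, (i) is polynomial for fixed $\nu$ with any number of sources.

Some general bounds depend on the data. For integer requirements of total $R$, one can try the tangents at all $(R+1)^\nu$ flow vectors. Magnanti and Stratila [M-1] approximate each cost within a factor $1+\epsilon$ by $O(1+\epsilon^{-1}\log(R/r_{\min}))$ lines, and one can try all combinations of these. Results (i) and (ii) remove the dependence on $R$.

The data-independent bounds known to us come from counting. The edge-direction method of Gritzmann and Sturmfels [G-2] and Onn and Rothblum [O-1] gives $2^{O(M^2)}$ candidates. Cizma and Linial [C-3] proved that there are $2^{\Theta(N^2)}$ systems of unique shortest chains on $N$ nodes. For $M=O(N)$ both bounds are $2^{O(N^2)}$, as is the cost of trying one tree for each source. Corollary 3.1 and Appendix A extend the Cizma–Linial count to every density.

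In polynomial time, Gholami and Hajiaghayi [G-1] obtain the ratio $O(\log k)$. Andrews [A-1] excludes any constant ratio unless NP has randomized quasi-polynomial algorithms. We do not improve the polynomial-time ratio. Our subject, like Sen's, is arbitrarily small error.

Several ingredients below are known:

- Replacing costs by tangents and rerouting is Yaged's step [Y-1].
- Unique shortest chains are determined by their aggregate use of the arcs. This is a standard property of Minkowski sums [G-2] and underlies Bodwin's characterization [B-3].
- Listing small integer vectors and solving a linear program for each follows Berstein, Lee, Onn and Weismantel [B-2].
- Guessing how a budget is divided in coarse units is a device used by Chekuri and Khanna [C-2].
- The network of Chapter 5 is in the spirit of Carstensen's parametric examples [C-1].

## CHAPTER 3

The flow in an arc may take exponentially many values. The procedure of this chapter searches instead over the *number of chains* in each arc, which does not involve the sizes of the requirements.

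**Proposition 3.1:** There are lengths $w_m\ge0$, equal to $b_m$ on the linear arcs, such that every routing along $w$-shortest chains is optimal.

**Proof:** Let $Y^*$ be an optimal routing. If $y_m^*>0$, let $w_m$ be the right derivative of $f_m$ at $y_m^*$. Otherwise let $w_m=f_m(r_{\min})/r_{\min}$. By concavity,
$$f_m(y)\le f_m(y_m^*)+w_m(y-y_m^*)$$
for $y=0$ and for all $y\ge r_{\min}$, hence at every flow value of a routing. A routing $Y$ along shortest chains has $w\cdot Y\le w\cdot Y^*$. Summing over the arcs gives $Z(Y)\le Z(Y^*)$. ||

**Proposition 3.2:** Suppose positive lengths make the shortest chain between every two nodes unique. Let $z_m$ be the number of pairs $s_it_i$ whose shortest chain uses arc $m$. Then
$$\sum_m\lceil2\sqrt{z_m}\,\rceil\le N(N-1).$$

**Proof:** Direct the shortest chain tree of each node away from that node. For an arc $m$ with ends $a$ and $b$, suppose $p_m$ of these trees use it from $a$ to $b$, and $q_m$ use it from $b$ to $a$. Each tree has $N-1$ arcs, so $\sum_m(p_m+q_m)=N(N-1)$.

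If the chain from $u$ to $v$ crosses $m$ from $a$ to $b$, then $u$ is counted in $p_m$ and $v$ is counted in $q_m$. Hence $z_m\le p_mq_m$, and the integer $p_m+q_m$ is at least $2\sqrt{z_m}$. ||

### 3.1 Definition of Admissible Counts

An integer vector $z=(z_m)_{m\in E_1}$ is *admissible* if $0\le z_m\le k$ and $\sum_{m\in E_1}\lceil2\sqrt{z_m}\,\rceil\le N(N-1)$.

**Lemma 3.1:** There are at most $\min\{(k+1)^\nu,(2N^2/\nu)^{2\nu}\}$ admissible vectors.

**Proof:** The first bound is immediate. Put $J=N(N-1)/2\ge\nu$ and $\tau=2\nu/J$. An admissible vector has $\sum\sqrt{z_m}\le J$, so the number of them is at most
$$e^{\tau J}\Big(\sum_{j\ge0}e^{-\tau\sqrt j}\Big)^\nu\le e^{2\nu}\Big(1+\frac2{\tau^2}\Big)^\nu\le\Big(\frac{3e^2J^2}{2\nu^2}\Big)^\nu\le\Big(\frac{2N^2}{\nu}\Big)^{2\nu}.$$
The first inequality uses $\int_0^\infty e^{-\tau\sqrt x}dx=2/\tau^2$. ||

### 3.2 Algorithm

**Step 0:** Set $z=0$.

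**Step 1:** Solve the following linear program in node-arc form. Send *one unit* of flow from $s_i$ to $t_i$ for every $i$. Let $x_m$ be the flow in arc $m$, summed over both directions and all pairs. Minimize $\sum_{m\notin E_1}b_mx_m$ subject to $x_m\le z_m$ for $m\in E_1$. If the program is infeasible, go to Step 3.

**Step 2:** Decompose each unit flow into chains and cycles, and select any one of its chains. Send the whole requirement $r_i$ along that chain. Evaluate $Z$, and keep the routing if it is the best so far.

**Step 3:** Pass to the lexicographically next admissible $z$ and go to Step 1. If there is none, stop.

### 3.3 Remarks

Decreasing a coordinate preserves admissibility. The next vector is therefore found by raising the last coordinate that can be raised after all later ones are set to zero. Only $z$ and the best routing, with its cost, are carried between iterations. No bounds on the true arc flows are used.

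**Convergence Theorem 3.1:** For concave nondecreasing costs, the algorithm returns an exactly optimal routing after at most
$$\min\{(k+1)^\nu,(2N^2/\nu)^{2\nu}\}\le(2N^2/M)^{2M}=2^{O(M\log M)}$$
iterations. Each iteration takes polynomial time, and the memory used is polynomial.

**Proof:** Take $w$ from Proposition 3.1. A sufficiently small generic positive perturbation makes all shortest chains unique, and these chains are also $w$-shortest. Call them $P_1,\dots,P_k$. By Proposition 3.2 their counts on $E_1$ form an admissible vector $z$, so the algorithm reaches it.

The chains $P_i$ are feasible in Step 1 for this $z$. The solution $x$ found there therefore has no greater $w$-cost than they have on the linear arcs. The same holds on $E_1$, because $x_m\le z_m$ and $w_m\ge0$. Thus
$$w\cdot x\le\sum_iw(P_i).$$
Every unit flow from $s_i$ to $t_i$ has $w$-cost at least $w(P_i)$, so equality holds for each $i$. Every chain of positive weight in the decomposition is then $w$-shortest. By Proposition 3.1, Step 2 produces an optimal routing.

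Lemma 3.1 bounds the number of iterations. Finally, $(2N^2/\nu)^{2\nu}$ increases with $\nu$ for $\nu\le N^2/2$, and $N\le M+1$. ||

**Corollary 3.1:** Let $S$ be the polyhedron of arc vectors that dominate a feasible flow. With $\nu=M$, the algorithm visits every extreme point of $S$. Hence $S$ has at most $(2N^2/M)^{2M}$ extreme points, and the algorithm minimizes any nondecreasing quasi-concave function on $S$, separable or not.

**Proof:** An extreme point is the unique minimizer of $w\cdot Y$ for an open set of positive $w$. Choose such a $w$ with unique shortest chains. By the preceding proof, Step 2 returns these chains when $z$ is their count vector. Every point of $S$ dominates a convex combination of extreme points, which gives the last assertion. ||

## CHAPTER 4

When an error is tolerated, a constant number of choices per arc suffices for fixed $\epsilon$. As in Sen's search, each subproblem is a shortest chain problem. The quantities guessed are the intercepts of the tangents at the optimum.

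### 4.1 Definitions

Let $0<\epsilon\le1$ be rational and put $\delta=\epsilon/3$. Let $\Gamma$ be the set of numbers $r_i(1+\delta)^j$, for integers $j\ge0$ with $(1+\delta)^j\le k$. For $m\in E_1$ and $c\ge0$ define
$$\ell_m(c)=\max\Big\{0,\ \max_{\gamma\in\Gamma}\frac{f_m(\gamma)-c}{\gamma}\Big\}.$$

**Proposition 4.1:** If $y$ is the flow of a routing in arc $m$, then $f_m(y)\le(1+\delta)(c+\ell_m(c)y)$.

**Proof:** Assume $y>0$, and let $r_i$ be the largest requirement using the arc. Then $r_i\le y\le kr_i$, so some $\gamma\in\Gamma$ satisfies $\gamma\le y\le(1+\delta)\gamma$. Concavity gives $f_m(y)\le(1+\delta)f_m(\gamma)$. Also $f_m(\gamma)\le c+\ell_m(c)\gamma\le c+\ell_m(c)y$. ||

### 4.2 Algorithm

**Step 0:** For each $i$, find a shortest $s_it_i$ chain for the lengths $f_m(r_i)$. Let $L$ be the largest of these distances. If $L=0$, return these chains.

**Step 1:** Perform Step 2 for each $U=2^jL$ with $0\le j\le\log_2k$, and for each nonnegative integer vector $(n_m)_{m\in E_1}$ with $\sum n_m\le(2/\delta+1)\nu$.

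**Step 2:** Put $c_m=n_m\delta U/\nu$. Use the length $\ell_m=\ell_m(c_m)$ on $E_1$ and $\ell_m=b_m$ elsewhere. Route all requirements along shortest chains and evaluate $Z$.

**Step 3:** Return the best routing found.

**Convergence Theorem 4.1:** For concave nondecreasing costs, the routing returned costs at most $(1+\epsilon)Z^{opt}$. Step 2 is performed at most $(1+\log_2k)(22/\epsilon)^\nu$ times, each in time polynomial in the input and $1/\epsilon$.

**Proof:** Monotonicity gives $L\le Z^{opt}$. By subadditivity, the chains of Step 0 cost at most $kL$ together. If $L>0$, some $U$ therefore satisfies $U\le Z^{opt}<2U$.

Let $Y^*$ be an optimal routing. For $m\in E_1$ with $y_m^*>0$, let $c_m^*+w_my$ be a supporting line of $f_m$ at $y_m^*$. Both of its coefficients are nonnegative. For $y_m^*=0$ put $c_m^*=0$. Since $\sum c_m^*\le Z^{opt}<2U$, the vector $n_m=\lceil c_m^*\nu/(\delta U)\rceil$ is among those tried.

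For this vector, $c_m^*\le c_m\le c_m^*+\delta U/\nu$. Hence $\ell_m\le w_m$ whenever $m\in E_1$ and $y_m^*>0$. The routing $Y$ of Step 2 has $\ell\cdot Y\le\ell\cdot Y^*$, so by Proposition 4.1
$$Z(Y)\le(1+\delta)\Big(\sum_{m\in E_1}c_m+\ell\cdot Y^*\Big)\le(1+\delta)(Z^{opt}+\delta U)\le(1+\epsilon)Z^{opt}.$$

With $T=\lfloor(6/\epsilon+1)\nu\rfloor$, the number of vectors is $\binom{T+\nu}{\nu}\le(8e/\epsilon)^\nu\le(22/\epsilon)^\nu$. ||

## CHAPTER 5

We now show that the logarithm in the exponent of Theorem 3.1 is necessary. We build a network with very many optimal routings, each placing a different flow on one strictly concave arc. A small change in the cost of that arc can then single out any one of them.

### 5.1 Network Description

Fix integers $n,\Delta\ge1$ and put $H=3n+1$. Begin with the chain $o_1,p_1,o_2,p_2,\dots,o_n,p_n$, and attach a node $s_j$ to each $p_j$. Call this the *tree*. Add four hubs $A,B,C,D$ and sinks $t_\theta,t'_\theta$ for $1\le\theta\le\Delta$.

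Each arc has a base length $L_m$ and a perturbation $g_m$, as listed below. Here $r_j=(\Delta+1)^{j-1}$, and $K\ge r_n$ will be chosen later.

| Arc | $L_m$ | $g_m(y)$ |
|---|---|---|
| $s_jp_j$ | $1$ | $-(K/r_j-2^{-j-1})y^2$ |
| $o_jp_j$ | $1$ | $-2^{-j}[(y-\Delta r_j)^2-(\Delta r_j)^2]$ |
| $p_jo_{j+1}$, $j<n$ | $2$ | $0$ |
| $p_nA$ | $H+2$ | $-2^{-n}y^2$ |
| $s_jB$ | $H+3(n-j+1)$ | $0$ |
| $s_jC,\ o_jD,\ Bt_\theta,\ Dt'_\theta$ | $H$ | $0$ |
| $At_\theta,\ Ct'_\theta$ | $H$ | $2K(2\theta-1)y$ |

Each pair $s_jt_\theta$ and each pair $p_jt'_\theta$ has requirement $r_j$. Let $R=2((\Delta+1)^n-1)$ be the total requirement. Define $f_m(y)=L_my+\eta g_m(y)$ on $[0,R]$, continued by its tangent beyond $R$.

Once $K$ is fixed, choose $\eta>0$ so small that every $f_m$ is increasing and $\eta|\sum_mg_m(y_m)|<1/4$ for every routing. All costs are then concave and increasing, and
$$N=3n+2\Delta+4,\qquad M=6n+4\Delta,\qquad\nu=2n+1.$$

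**Proposition 5.1:** For the base lengths, each pair has exactly two shortest chains. For $s_jt_\theta$ they are $s_jp_j\cdots p_nAt_\theta$ and $s_jBt_\theta$. For $p_jt'_\theta$ they are $p_js_jCt'_\theta$ and $p_jo_jDt'_\theta$.

**Proof:** The first two chains have length $2H+3(n-j+1)$, and the last two have length $2H+1$. Both values are below $3H$. Every arc at a hub has length at least $H$, so a shortest chain runs in the tree, enters one hub and ends at the sink.

The chain through $A$ is then unique. A chain from $s_j$ that enters $B$ at $s_i$, $i\ne j$, has length
$$2H+3(n-i+1)+3|i-j|+2>2H+3(n-j+1).$$
Finally, $s_j$ and $o_j$ are the only tree nodes at distance 1 from $p_j$. ||

**Proposition 5.2:** For sufficiently large $K$ there are exactly $(\Delta+1)^n$ optimal routings. Their flows in $p_nA$ are the integers $0,1,\dots,(\Delta+1)^n-1$.

**Proof:** A chain that is not shortest adds at least 1 to the base cost. By the choice of $\eta$, optimal routings use only the chains of Proposition 5.1, and among such routings they minimize $\sum g_m$.

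Suppose $u_j$ of the pairs $s_jt_\theta$ pass through $A$, and $v_j$ of the pairs $p_jt'_\theta$ pass through $C$. Put $U_j=r_ju_j$, $V_j=r_jv_j$ and $S_j=U_1+\dots+U_j$, with $S_0=0$. The flows in $s_jp_j$, $o_jp_j$ and $p_nA$ are, respectively,
$$U_j+V_j,\qquad S_{j-1}+\Delta r_j-V_j,\qquad S_n.$$

The arcs $At_\theta$ and $Ct'_\theta$ contribute at least $2K\sum_jr_j(u_j^2+v_j^2)$. Equality holds exactly when, for every $j$, the sinks reached through $A$ are the first $u_j$ and those reached through $C$ are the first $v_j$. In that case $\sum g_m$ equals, up to a constant,
$$K\sum_jr_j(u_j-v_j)^2+\Psi(u,v),\tag{5.1}$$
where
$$\Psi=\sum_j\big[2^{-j-1}(U_j+V_j)^2-2^{-j}(S_{j-1}-V_j)^2\big]-2^{-n}S_n^2.$$

If $u=v$, the identity $(S_{j-1}-U_j)^2+S_j^2=2S_{j-1}^2+2U_j^2$ turns the $j$th bracket into $2^{-j}S_j^2-2^{-(j-1)}S_{j-1}^2$. The sum telescopes and $\Psi=0$.

Since $\Psi$ does not depend on $K$, we may take $K>\max|\Psi|$. Then (5.1) is positive for $u\ne v$ and zero for $u=v$. There is thus one optimal routing for each $u\in\{0,\dots,\Delta\}^n$. Its flow $S_n$ is the integer with digits $u_j$ in base $\Delta+1$. ||

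### 5.2 Limitations of All Exact Procedures

**Theorem 5.1:** Consider a procedure, possibly randomized, for the above network and requirements. Suppose that for every choice of concave nondecreasing costs on $E_1$ it makes at most $q$ evaluations and returns an optimal routing with probability at least $2/3$. Then
$$q\ge\tfrac23(\Delta+1)^n-2.$$

**Proof:** Put $T=(\Delta+1)^n-1$. For $1\le i\le T$, form instance $i$ by replacing the cost of $p_nA$ on $[i-\frac13,i+\frac13]$ by its chord. The new cost is concave and increasing. It is strictly smaller at $i$ and unchanged at all other integers.

Routings have integer flows. By Proposition 5.2, instance $i$ therefore has a unique optimal routing, and that routing has flow $i$ in $p_nA$.

Fix the random choices of the procedure and run it on the unmodified costs. The $T$ intervals are disjoint, so the evaluations meet at most $q$ of them. On all other instances the run is identical, and its output is correct for at most one of those. For uniformly random $i$, the probability of success is thus at most $(q+1)/T$. This must be at least $2/3$. ||

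Taking $\Delta=n$ gives $M=10n$ and $q=2^{\Omega(M\log M)}$.

More generally, let $N$ be large and $3\le\nu\le N/3$. Take $n=\lfloor(\nu-1)/2\rfloor$ and $\Delta=\lfloor(N-3n-4)/2\rfloor$. The network then has at most $N$ nodes and $\nu$ nonlinear arcs, with $n\ge\nu/4$ and $\Delta+1\ge(N-3)/4$. Hence $q=N^{\Omega(\nu)}$, while Theorem 3.1 uses $N^{O(\nu)}$ evaluations.

### 5.3 Future Research Directions

Three questions remain open here. The constants in the exponents of Theorems 3.1 and 5.1 differ. For dense networks the count of extreme points is sharp (Appendix A), but we have no matching bound on evaluations of separable costs. Finally, we do not know whether Theorem 4.1 is optimal.

## APPENDIX A

The count in Corollary 3.1 has the right order of exponent at every density.

**Theorem A:** For all integers $d,\Delta\ge1$ there is an instance with $N=2d(\Delta+1)$ and $M=2d(d+1)\Delta$ whose polyhedron $S$ has at least $(2N^2/M)^{M/16}$ extreme points.

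**Proof:** Take hubs $A_j,B_j$ for $1\le j\le d$, and $d\Delta$ sources, each joined to all hubs. For each $j$ and $1\le\theta\le\Delta$, join a sink $t_{j\theta}$ to $A_j$ and $B_j$. Require one unit between every source and every sink.

Choose any integers $a_{sj}\in\{0,\dots,\Delta\}$. Give $sA_j$ the length $\Delta+a_{sj}$, give $B_jt_{j\theta}$ the length $\Delta+\theta-\frac12$, and give all other arcs the length $\Delta$. The shortest chain from $s$ to $t_{j\theta}$ is unique, and it uses $B_j$ exactly when $\theta\le a_{sj}$.

We obtain $(\Delta+1)^{d^2\Delta}$ different routings. Each is the only routing that minimizes its length function, so their arc vectors are distinct extreme points. Finally, $d^2\Delta\ge M/4$ and $2N^2/M\le8(\Delta+1)\le(\Delta+1)^4$. ||

## APPENDIX B

With small, explicitly listed data, $M$ arcs can still encode a formula with $\Omega(M\log M)$ clauses. We state this as a reduction. We do not invoke the Exponential Time Hypothesis, in view of the subexponential algorithms reported in [H-1].

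**Theorem B:** Fix $1\le\alpha<2$. Satisfiability of a 3-CNF formula with $n$ clauses reduces in polynomial time to deciding whether $Z^{opt}\le Z_0$ in a network with $M=O(n/\log n)$ and $N=O(M^{1/\alpha})$. The costs are piecewise linear. Their slopes and intercepts, and the requirements, are integers bounded by a polynomial in $M$.

**Proof:** Fix an integer $t\ge2$ with $\alpha(t+2)\le2t$. Put
$$g=\lfloor(\log_2n)/(13t)\rfloor,\quad b=\lceil(n/g)^{1/(2t)}\rceil,\quad Q=2^{6g},\quad X=\{1,\dots,b\}^t.$$
For large $n$ we have $g\ge1$ and $Q\le b$. Call the elements of $X\times X$ *cells*.

*(a) Constraints between neighboring cells.* Place at most $g$ clauses in each cell. Give each cell $3g$ slots, and give each literal occurrence its own slot in the cell of its clause. Let $\pi$ permute the occurrences of each variable cyclically and fix the unused slots.

Every permutation of a finite product $I\times I'$ is a product of three, of which the outer two preserve the $I'$ coordinate and the middle one preserves the $I$ coordinate. This is the Slepian–Duguid theorem [B-1]. Apply it to each of the $2t$ cell coordinates in turn, and append an identity. This gives $\pi=\pi_{T-1}\cdots\pi_0$ with $T=4t+2$, where each factor changes at most one cell coordinate.

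For each layer $\lambda$ modulo $T$ and each cell, introduce an unknown word with one bit per slot. In layer 0, allow only words that satisfy the clauses of the cell. Require the bit of slot $\sigma$ in layer $\lambda$ to equal the bit of $\pi_\lambda(\sigma)$ in layer $\lambda+1$. These conditions can be met exactly when layer 0 can be chosen invariant under $\pi$, that is, when the formula is satisfiable.

Collect the conditions between the same two unknowns into a *link* $u\to u'$. At most $3g$ links enter any unknown.

*(b) A penalty function.* Encode a word as an integer $a_u\in[0,Q)$: its binary value in odd layers, and $2^{3g}$ times that value in even layers. On a link, $a_u-a_{u'}$ determines both words. Violation of the link is therefore indicated by some function $\psi_{uu'}(a_u-a_{u'})$ with values 0 and 1.

Add *mirror* unknowns $\bar a_u$, ranging over the negatives of the values allowed for $a_u$. With $W=6gQ$, set
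$$F=\sum_{u\to u'}\big[\psi_{uu'}(a_u-a_{u'})+2a_ua_{u'}+2a_u\bar a_{u'}\big]+W\sum_u(a_u+\bar a_u)^2.$$
The product terms of the links entering $u'$ total at least $-W|a_{u'}+\bar a_{u'}|$, which the last sum offsets. Hence $F$ is at least the number of violated links, with equality when $\bar a=-a$. So $\min F\le0$ exactly when the formula is satisfiable.

*(c) Rewriting the penalty.* Use $2aa'=a^2+a'^2-(a-a')^2$. Then $F$ is a sum of functions of one unknown and of functions $\psi(z)-z^2$, $-z^2$ and $-Wz^2$ of a difference $z$. The latter have nonpositive second differences. On the integers of $[-2Q,2Q]$, each is therefore an affine function plus $\sum_{|\theta|<2Q}\rho_\theta\min(z,\theta)$, with integers $\rho_\theta\ge0$. Since $\min(a-a',\theta)=\min(a,a'+\theta)-a'$, we obtain
$$F=F_0+\sum_\xi c_\xi(a_\xi)+\sum_{\xi,\xi',\theta}\rho_{\xi\xi'\theta}\min(a_\xi,a_{\xi'}+\theta).$$
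Here $\xi$ ranges over all unknowns, including mirrors, and each $c_\xi$ is normalized to have minimum 0.

Call each layer, and the mirror of each layer, a *sheet*. Every term with $\rho>0$ involves two different sheets, and two cells that differ in at most one coordinate.

*(d) The network.* Put $H=10Q$. For each sheet take a complete bipartite graph between a left and a right copy of $X$. The unknown $\xi$ in cell $(x,y)$ corresponds to the arc $xy$ of its sheet. A flow $\phi$ in this arc costs $\min_a[c_\xi(a)+(H+a)\phi]$, which is concave, increasing and zero at 0.

Consider a term with $\rho>0$, sheets $\kappa,\kappa'$ and cells $(x,y),(x',y')$. Create the following nodes, identifying those of the same name:

- A source $(\kappa,x,\kappa',x',\theta)$. Join it by linear arcs to the left node $x$ of $\kappa$ with slope $H$, and to the left node $x'$ of $\kappa'$ with slope $H+\theta$.
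- A sink $(\kappa,y,\kappa',y')$. Join it with slope $H$ to the right node $y$ of $\kappa$ and to the right node $y'$ of $\kappa'$.

Require flow $\rho$ between them. The two names determine the term, so these pairs are distinct. The terms $-z^2$ and $-Wz^2$ connect all the sheets.

Fix all $a_\xi$, and regard the slopes as lengths. Every arc has length at least $8Q$. The source and sink of a term are joined by exactly two chains of three arcs, and by none of fewer. The shorter has length $3H+\min(a_\xi,a_{\xi'}+\theta)\le31Q$, while a chain of four or more arcs has length at least $32Q$. Exchanging the minimizations over routings and over the $a_\xi$ gives
$$Z^{opt}=\min F+Z_0,\qquad Z_0=3H\sum\rho-F_0.$$

There are $O(b^{t+1}Q)$ sources and sinks. Hence $N=O(b^{t+2})$ and $M=\Theta(b^{2t})=\Theta(n/\log n)$. All the integers constructed are polynomially bounded in $b$. ||
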